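# The number of global constraints needed to replace constitutive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Block Coordinate Descent framework of Birgin and Martínez, a feasible set is covered by open sets, each with its own constitutive constraints. We ask how many global constraints are needed to replace these local ones if minimizers must still satisfy the KKT conditions. For compact subsets of $\mathbb R^n$ with at most $k$ smooth constraints per open set, the worst-case number lies between $nk/70$ and $nk$ for all $n\ge3$ and $k\ge2$. The lower bound holds even if the local constraints satisfy the Mangasarian–Fromovitz condition and the global ones are only required to provide multipliers. For more rigid constraints the cost is additive: $n+k-1$ global constraints suffice for analytic constraints satisfying the Mangasarian–Fromovitz condition, and $n$ suffice under linear independence. Two suffice for every simple polygon.

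## 1 Introduction

Optimization software usually expects a feasible set given by a single list of constraints. Many geometric domains come instead with different constraints in different regions.

Birgin and Martínez [4] analyzed a Block Coordinate Descent method for sets of the second type. They cover each block feasible set by open sets, describe it in each of them by *constitutive* inequalities, and assume that minimizers satisfy the KKT conditions for those inequalities. It is natural to ask what this gains over a global description. Every closed set is the zero set of one nonnegative smooth function, so the question is meaningful only if the global description must also provide multipliers. Even then no new sets arise, as we note in Section 2. The gain must therefore lie in the number of constraints.

Known counting results suggest that this gain is small. For equations, Forster [8] proved that a finitely generated module over a noetherian ring of dimension $n$ has $n+k$ generators if it has $k$ generators locally. By the Bröcker–Scheiderer theorem [5], a finite system of non-strict polynomial inequalities in $\mathbb R^n$ can be replaced by $n(n+1)/2$ of them. Averkov [2] and Averkov and Bröcker [3] reduced this to $q+1$ for bounded sets on which at most $q$ constraints are active at each point. These results do not address multipliers. Changes of constraints that restore a constraint qualification were studied by Andreani, da Rosa, and Secchin [1], who work near one point, and by Bolte, Hochart, and Pauwels [7], who perturb the set. To our knowledge, the cost of passing from local to global constraints while keeping multipliers has not been determined.

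We prove that this cost is multiplicative, of exact order $nk$. The upper bound adapts a standard covering dimension argument, and the main contribution is the lower bound. We construct sets, covered by about $n/5$ open sets, for which every global description with multipliers needs a fixed fraction of the *total* number of constitutive constraints. The use of the Borsuk–Ulam theorem to bound a number of labels goes back to Lovász [12]. Bogdanov [6] obtained a comparable multiplicative gap between local and global colorings of graphs.

Section 2 states the problem. Section 3 gives a procedure for merging constraints, which is used in Section 4 to obtain upper bounds. Section 5 contains the lower bound. Section 6 gives examples and completes the proof of the main result, and Section 7 discusses what remains open.

**Notation.** Smooth means $C^\infty$. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $S^t$ is the unit sphere of $\mathbb R^{t+1}$, and $[z]\in\mathbb{RP}^t$ is the pair $\pm z$. A *cutoff* is a smooth function with values in $[0,1]$. LICQ and MFCQ are the linear independence and Mangasarian–Fromovitz constraint qualifications.

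## 2 The problem

Let $\Omega\subset\mathbb R^n$ be nonempty and compact. The first assumption is the local structure of [4] for a single block.

**Assumption 1.** *The set $\Omega$ is covered by finitely many open sets $A_j$, and there are smooth functions $g_{j,\ell}:A_j\to\mathbb R$, $\ell=1,\dots,k_j$, with $k_j\le k$, such that*
$$\Omega\cap A_j=\{x\in A_j \mid g_{j,\ell}(x)\le0,\ \ell=1,\dots,k_j\}.$$

We call $A_j$, together with its constraints, a *chart*. The second assumption says that each chart provides multipliers.

**Assumption 2.** *If $x\in A_j$ is a local minimizer of a smooth function on $\Omega$, then $x$ satisfies the KKT conditions for the constraints of $A_j$.*

Assumption 2 holds for *MFCQ charts*, that is, charts whose constraints satisfy MFCQ on all of $\Omega\cap A_j$.

A *KKT description* of $\Omega$ is a list of $C^1$ functions $G_1,\dots,G_m:\mathbb R^n\to\mathbb R$ with $\Omega=\{x\mid G_c(x)\le0,\ c=1,\dots,m\}$, such that every global minimizer on $\Omega$ of a smooth function satisfies the KKT conditions for these constraints. Any constraint qualification implies this property. Let $m(\Omega)$ be the least possible $m$, and let $M(n,k)$ be the supremum of $m(\Omega)$ under Assumptions 1 and 2. Our main result is the following.

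**Theorem 2.1.** *For all $n\ge3$ and $k\ge2$,*
$$\frac{nk}{70}\le M(n,k)\le nk.$$
*The lower bound holds already for sets covered by MFCQ charts.*

**Remark.** Assumption 7 of [4] is weaker than Assumption 2, since it lets the chart depend on the objective function. A KKT description exists even then. Summing bump functions with rapidly decreasing weights gives a smooth $\phi_j\ge0$, positive exactly on $A_j$, such that each $\phi_jg_{j,\ell}$ extends smoothly by zero. These products, together with a smooth $h\ge0$ whose zero set is $\Omega$, describe $\Omega$, and the multipliers are merely rescaled.

If $x\in\Omega$ lies in an MFCQ chart, let $N(x)$ be the cone generated by the active gradients of that chart. It is well known that $N(x)$ is pointed and is the polar of the tangent cone to $\Omega$ at $x$. In particular, it does not depend on the chart. Our lower bounds use the following variant of an observation of Gould and Tolle [9].

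**Lemma 2.1.** *Let $x\in\Omega$ lie in an MFCQ chart and let $G_1,\dots,G_m$ be a KKT description. If $v$ generates an extreme ray of $N(x)$, then some $\nabla G_c(x)$ is a positive multiple of $v$.*

*Proof:* Taylor's formula for the constitutive constraints gives $\gamma>0$ such that $v^T(x'-x)\le\gamma\|x'-x\|^2$ for $x'\in\Omega$ near $x$. After increasing $\gamma$, this holds on all of $\Omega$. So $x$ minimizes $\|x'-x-v/(2\gamma)\|^2$ over $x'\in\Omega$, and $v$ is a nonnegative combination of active gradients $\nabla G_c(x)$. These belong to the polar of the tangent cone, which is $N(x)$. Extremality gives the result. $\square$

## 3 Merging constitutive constraints

A *piece* consists of an open set $B_i$, a smooth function $g_i:B_i\to\mathbb R$ that is nonpositive on $\Omega\cap B_i$, and a compact set $F_i\subset B_i\cap\partial\Omega$ on which $g_i$ must be kept. Given pieces $i=1,\dots,p$, write $I(x)=\{i\mid x\in F_i\}$. We require that, for all $x\in\partial\Omega$,
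$$|I(x)|\le q,\quad\text{and the constraints } g_i\le0,\ i\in I(x),\text{ define }\Omega\text{ near }x. \tag{1}$$
The following procedure distributes the pieces among $q$ functions.

**Algorithm 3.1.** Let pieces satisfying (1) be given, and set $\eta=1/(q+1)$.

**Step 1.** Choose continuous $u_i:\mathbb R^n\to[0,1]$ with $u_i=1$ on $F_i$ and $\sum_iu_i\le q$.

**Step 2.** Set $\tau_i=\eta+(1+\eta)\sum_{l<i}u_l$ and, for $c=1,\dots,q$,
$$F_{i,c}=\{x\in F_i\mid \tau_i(x)\le c\le \tau_i(x)+1\}.$$

**Step 3.** Choose cutoffs $\phi_{i,c}$, compactly supported in $B_i$ and equal to $1$ near $F_{i,c}$, whose supports are disjoint for each fixed $c$. Set $\tilde G_c=\sum_i\phi_{i,c}(g_i+1)-1$.

**Step 4.** Choose a smooth $h\ge0$ that vanishes near $\Omega$ and exceeds $-\tilde G_1$ on $T=\{x\notin\Omega\mid\tilde G_c(x)\le0\text{ for all }c\}$. Return $G_c=\tilde G_c+h$, $c=1,\dots,q$.

**Lemma 3.1.** *Algorithm 3.1 is well defined, and $\Omega=\{x\mid G_c(x)\le0\text{ for all }c\}$. Near each $x\in\partial\Omega$, every $g_i$ with $i\in I(x)$ coincides with some $G_c$.*

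*Proof:* Any $q+1$ of the compact sets $F_i$ have empty intersection, and so do sufficiently small neighborhoods of them. This justifies Step 1.

On $F_i$ we have $0<\tau_i$ and $\tau_i+1\le q+q\eta<q+1$, so $F_i=\bigcup_cF_{i,c}$. If $x\in F_i$ and $i<i'$, then $\tau_{i'}(x)>\tau_i(x)+1$. Hence $F_{i,c}\cap F_{i',c}=\emptyset$, and Step 3 is possible.

Each $\tilde G_c$ is bounded, is nonpositive on $\Omega$, and equals $g_i$ near $F_{i,c}$. By (1), the closure of $T$ misses $\Omega$. So Step 4 is possible, and the assertions follow. $\square$

**Remark.** If all the $g_i$ come from MFCQ charts, the output satisfies MFCQ. Indeed, if $x\in\Omega$ and $G_c(x)=0$, then $\phi_{i,c}(x)=1$ and $g_i(x)=0$ for some $i$. Hence $\nabla G_c(x)=\nabla g_i(x)$, a nonzero element of the pointed cone $N(x)$.

## 4 Upper bounds

By Lemma 3.1, it suffices to choose pieces that overlap little.

**Theorem 4.1.** *Under Assumptions 1 and 2, $m(\Omega)\le nk$.*

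*Proof:* The compact set $\partial\Omega$ has empty interior, so its covering dimension is at most $n-1$ [11]. It is therefore a finite union of compact sets, each contained in a chart, with no point in more than $n$ of them. Pair each compact set with every constraint of its chart. These pieces satisfy (1) with $q=nk$.

Near each boundary point, the output of Algorithm 3.1 contains all the constraints of some chart, so Assumption 2 provides multipliers. At an interior minimizer the multipliers can be taken to be zero. $\square$

If constraints of different charts can be matched with each other, only one of each matching class has to be kept. The next theorem does this with few ties.

**Theorem 4.2.** *Suppose that Assumption 1 holds.*

*(a) If every chart satisfies LICQ at all its feasible points, then $m(\Omega)\le n$.*

*(b) If all charts are MFCQ charts with real analytic constraints, then $m(\Omega)\le n+k-1$.*

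*Proof:* List all constitutive constraints as $g_i:B_i\to\mathbb R$, $i=1,\dots,p$, where $B_i$ is the open set of the corresponding chart.

Let $x\in\partial\Omega$. The gradients of the constraints active at $x$, from all charts, are nonzero elements of the pointed cone $N(x)$. So, in suitable linear coordinates $(\xi,s)$ near $x$, each of these constraints reads $s\le h_i(\xi)$, with $\xi$ in a small ball. The set $\Omega$ reads $s\le h(\xi)$, where $h$ is the minimum of the $h_i$ of any one chart containing $x$. This gives:

$(*)$ Constraints active at $x$ whose zero sets cover a neighborhood of $x$ in $\partial\Omega$ define $\Omega$ near $x$ and satisfy MFCQ at $x$.

Below, interiors are relative to $\partial\Omega$. Let $Z_i$ be the closure in $B_i$ of the interior of $\{x\in\partial\Omega\cap B_i\mid g_i(x)=0\}$. In a finite closed cover, the union of the interiors is dense. Hence the sets $Z_i$ of a chart $A_j$ cover $\partial\Omega\cap A_j$. Write $i\sim_xi'$ if $Z_i$ and $Z_{i'}$ contain $x$ and coincide near $x$.

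We claim that every class of $\sim_x$ contains a constraint of every chart $A_j\ni x$. Let $x\in Z_i$. Say that $i'$ *meets* $i$ if $Z_i\cap Z_{i'}$ has interior points arbitrarily near $x$. By density, $Z_i$ is covered near $x$ by the sets $Z_{i'}$ for which $i'$ belongs to $A_j$ and meets $i$. For such an $i'$, the functions $h_i$ and $h_{i'}$ agree on open sets accumulating at the projection of $x$.

In case (b) they agree on the whole ball, so $i\sim_xi'$. In case (a), $\nabla g_i(x)$ and $\nabla g_{i'}(x)$ are parallel. By LICQ, $i'$ is then unique, so $Z_i\subset Z_{i'}$ near $x$. The reverse inclusion follows by symmetry, which proves the claim.

Consequently, the number $c(x)$ of classes is at most the number of constraints active at $x$ in any chart containing $x$.

For each chart choose a cutoff compactly supported in it, so that at each point of $\partial\Omega$ one of these cutoffs is positive. Let $v_i$ be the cutoff of the chart of $g_i$. For $\omega\in\mathbb R^p$, define
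$$F_i=\{x\in Z_i\mid e^{\omega_i}v_i(x)\ge e^{\omega_{i'}}v_{i'}(x)\text{ for all }i'\sim_xi\}.$$
By the claim, $v_i>0$ on $F_i$. A relation $i'\sim_xi$ persists at nearby points of $Z_i$, so $F_i$ is closed in the compact set $Z_i\cap\operatorname{supp}v_i$. Since $I(x)$ contains a member of every class, $(*)$ applies to the constraints indexed by $I(x)$.

It remains to choose $\omega$. Consider the finitely many manifolds $S$ on which a given subset of the constraints of one chart vanishes with linearly independent gradients. Fix such an $S$ and a forest on $\{1,\dots,p\}$ with more than $\dim S$ edges. The map with components $\log v_i-\log v_{i'}$, one for each edge $ii'$, is smooth on an open subset of $S$, so its image has measure zero. The linear map with components $\omega_{i'}-\omega_i$ is onto. Thus, for almost every $\omega$, no such forest has ties along all its edges at a point of $S$. Fix $\omega$ with this property for all $S$.

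At $x$, join by a tree the members of $I(x)$ in each class. This gives a forest of ties with $|I(x)|-c(x)$ edges. Therefore $|I(x)|\le c(x)+\dim S$ whenever $x\in S$. In case (a) we can take $\dim S\le n-c(x)$. In case (b) we can take $\dim S=n-1$, and $c(x)\le k$. Lemma 3.1 and the remark after it complete the proof. $\square$

## 5 Lower bound

In this section we show that no additive bound holds for smooth MFCQ charts.

**Theorem 5.1.** *Let $t\ge2$, $L\ge1$, and $n\ge5t+2$ be integers. There is a compact set $\Omega\subset\mathbb R^n$, covered by $t+1$ MFCQ charts with at most $6L+1$ constraints each, such that $m(\Omega)\ge L(t+1)$.*

The construction rests on terms $|z^Tw|$ in which $z\in S^t$ is known only up to sign. Such a term is locally a maximum of two smooth functions, but a global description must devote $t+1$ constraints to it somewhere. We nest $L$ terms so that no global constraint can serve two of them.

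Each of $t$ charts has its own way of fixing signs, with a cost per term that is bounded on average over the charts. A term that exceeds the budget of some chart is switched off. A degree argument then finds a point at which all $L$ terms are switched on and all are expensive for the given global description.

### 5.1 The set and its charts

Put $J=3L$ and $d=n-t-3\ge4t-1$. Write $x=(y,w,r,s)\in\mathbb R^d\times\mathbb R^{t+1}\times\mathbb R\times\mathbb R$. The *budgets* are
$$b_a(y)=y_a\quad(a=1,\dots,t-1),\qquad b_t(y)=tJ-\sum_{a<t}y_a.$$
Their sum is $tJ$, so $\min_ab_a(y)\le J$ for all $y$.

Choose vectors $v_{a,j}\in\mathbb R^{t+1}$, for $a=1,\dots,t$ and $j=0,\dots,J-1$, any $t+1$ of which are linearly independent. After multiplying them by a large constant, for each $z\in S^t$ at most $t$ of the numbers $v_{a,j}^Tz$ lie in $(-2,2)$.

Let $\mathcal S$ be the space of symmetric matrices of order $t+1$, and let
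$$\mathcal N_\delta=\{Q\in\mathcal S\mid\|Q-zz^T\|<\delta\text{ for some }z\in S^t\}.$$
On $\mathcal N_{1/2}$ the largest eigenvalue is simple. Its unit eigenvector $z(Q)$ is defined up to sign and is locally smooth. Fix a cutoff $\kappa$, compactly supported in $\mathcal N_{1/2}$ and equal to $1$ on $\mathcal N_{1/4}$.

Let $\lambda$ be an even cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Multiply $\sum_j\lambda(v_{a,j}^Tz(Q))$ by a cutoff supported in $\mathcal N_{1/2}$ and equal to $1$ on $\operatorname{supp}\kappa$. This gives smooth functions $\rho_a:\mathcal S\to[0,\infty)$ such that
$$\sum_{a=1}^t\rho_a\le t,\qquad \rho_a(Q)\ge\#\{j\mid|v_{a,j}^Tz(Q)|<1\}\quad\text{if }\kappa(Q)>0. \tag{2}$$

Let $Q_1,Q_2,\dots$ list all polynomial maps $\mathbb R^d\to\mathcal S$ with rational coefficients, each one infinitely often. A *node* is a sequence $\nu=(e_1,\dots,e_i)$ of positive integers with $0\le i\le L$. If $i<L$, its *children* are $\nu e=(e_1,\dots,e_i,e)$, $e\ge1$. Its accumulated *costs* are
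$$o_{\nu,a}(y)=\sum_{l=1}^i\big(\rho_a(Q_{e_l}(y))+2\big).$$
By (2),
$$o_{\nu,a}\ge0,\qquad\sum_{a=1}^to_{\nu,a}\le3tL=tJ. \tag{3}$$
Fix a cutoff $\sigma$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[0,\infty)$. For $\nu\neq\emptyset$, put $Q_\nu=Q_{e_i}$, $z_\nu(y)=z(Q_\nu(y))$, and
$$\theta_\nu(y)=\kappa(Q_\nu(y))\prod_{a=1}^t\sigma\big(b_a(y)-o_{\nu,a}(y)\big).$$

Next we place the nodes on the $r$-axis. Set $r_\emptyset=0$ and $\chi_\emptyset\equiv1$. Given $r_\nu$ and $\chi_\nu$, choose disjoint nondegenerate compact intervals $I_{\nu e}\subset(r_\nu,1)$ that lie in the interior of $\{\chi_\nu=1\}$ and converge to $r_\nu$ as $e\to\infty$. Let $r_{\nu e}$ be the midpoint of $I_{\nu e}$. Let $\chi_{\nu e}$ be a cutoff supported in $I_{\nu e}$ and equal to $1$ near $r_{\nu e}$.

Fix a smooth odd $\psi:\mathbb R\to[-1,1]$ with $\psi=1$ on $[1,\infty)$. For $\nu\ne\emptyset$, in order of decreasing length, define functions of $(y,w,r)$ by
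$$f_\nu=\varepsilon_\nu\chi_\nu(r)\theta_\nu(y)\max\Big\{|z_\nu^Tw|,\ r-r_\nu+\sum_ef_{\nu e}\Big\}, \tag{4}$$
$$g^\pm_{\nu,a,j}=\varepsilon_\nu\chi_\nu(r)\theta_\nu(y)\Big[\pm(1-\beta)\,\psi(v_{a,j}^Tz_\nu)\,z_\nu^Tw+\beta\Big(r-r_\nu+\sum_eg^\pm_{\nu e,a,j}\Big)\Big]. \tag{5}$$
Here $\beta=\sigma(j-o_{\nu,a}(y))$ for $j=0,\dots,J-1$. We also allow $j=\infty$, for which $\beta=1$, the first term is omitted, and the two signs give the same function. The sums are empty for nodes of length $L$, and both functions are zero where $\theta_\nu=0$.

Since $\psi$ is odd, (5) does not depend on the sign of $z_\nu$. If $\nu$ ends in $e$, choose $\varepsilon_\nu>0$ so that the finitely many functions (5) and their derivatives of order at most $e$ are bounded by $2^{-e}$ on the ball of radius $e$ about the origin. Inductively, all the functions (5) and their sums over children are smooth. Finally, set
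$$f=\sum_ef_{(e)}\ge0,\qquad g^\pm_{a,j}=\sum_eg^\pm_{(e),a,j}.$$

**Lemma 5.1.** *Let $\nu$ be a node, and let $(y,w,r)$ satisfy $b_a(y)\le J+1/2$. Then, at this point,*
$$\sum_eg^\pm_{\nu e,a,j}\le\sum_ef_{\nu e}$$
*for all $j$ and both signs, with equality for some sign and some $j\ge o_{\nu,a}(y)$. In particular, $f=\max_{j,\pm}g^\pm_{a,j}$ there.*

*Proof:* We use induction on decreasing length. At most one child $\mu$ of $\nu$ has $\chi_\mu(r)\theta_\mu(y)>0$. If there is none, both sides vanish and we take $j=\infty$.

Otherwise, by the inductive hypothesis, the bracket in (5) for $\mu$ is a convex combination of two numbers bounded above by the two entries of the maximum in (4). This proves the inequality. If the second entry attains the maximum, the index $j\ge o_{\mu,a}\ge o_{\nu,a}$ given by the inductive hypothesis has $\beta=1$ and yields equality.

Suppose that the first entry attains the maximum. Since $\theta_\mu(y)>0$, we have $o_{\mu,a}<b_a+1/2\le J+1$. So the interval $[o_{\nu,a},o_{\mu,a}-1]$ lies in $[0,J)$. Its length is $\rho_a(Q_\mu(y))+1$, so it contains more than $\rho_a(Q_\mu(y))$ integers. By (2), one of them satisfies $|v_{a,j}^Tz_\mu|\ge1$. For this $j$ we have $\beta=0$ and $|\psi(v_{a,j}^Tz_\mu)|=1$, and one of the signs yields equality. $\square$

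Thus $\sum_ef_{\nu e}$ is locally a maximum of finitely many smooth functions that vanish for $r\le r_\nu$. It follows that $f$ is continuous and that, locally uniformly,
$$\sum_ef_{\nu e}=O\big((r-r_\nu)^2\big). \tag{6}$$

Let $K=[0,tJ]^{t-1}$. Take a closed ball $C_0\subset\mathbb R^{t-1}$ containing $K$ in its interior, and an open ball $Y\subset\mathbb R^d$ containing $C_0\times\{0\}$. Let $\zeta(y,w,r)$ be a compactly supported cutoff equal to $1$ near $\overline Y\times\{0\}\times[0,1]$. Choose $R$ so that $\operatorname{supp}\zeta\times[0,\max\zeta f]\subset\{\|x\|<R/2\}$, and define
$$\Omega=\{x\mid\zeta f\le s,\ \|x\|\le R\}.$$

For $a=1,\dots,t$, let $A_a=\{x\mid b_a(y)<J+1/2,\ \|x\|<R\}$. By Lemma 5.1, $\Omega$ is defined in $A_a$ by the $2J+1=6L+1$ constraints $\zeta g^\pm_{a,j}-s\le0$. They satisfy MFCQ, since all of them decrease at unit rate with $s$. In $A_{t+1}=\{\|x\|>R/2\}$, the set is defined by $-s\le0$ and $\|x\|^2\le R^2$, which satisfy LICQ. These $t+1$ charts cover $\Omega$. The descriptions remain valid on the closures of the charts, so Assumptions 1, 6, and 7 of [4] also hold.

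### 5.2 A Borsuk–Ulam lemma with parameters

We use transversality, the mod 2 degree, and two classical facts.

- If $E$ is a compact manifold, possibly with boundary, and $d\ge2\dim E+1$, then smooth maps $E\to\mathbb R^d$ can be uniformly approximated by embeddings [10].
- A smooth odd map $S^t\to\mathbb R^t$ with $0$ as a regular value has an odd number of antipodal pairs of zeros. This is the parity form of the Borsuk–Ulam theorem (see [13, Section 2.2]).

Let $\pi(y)=(y_1,\dots,y_{t-1})$. Call an open set $U\subset\mathbb R^d$ *essential* if there are a compact $(t-1)$-manifold $C$ with boundary and a smooth map $H:C\to U$ such that $\pi H(\partial C)$ misses $K$ and $\pi H$ has odd degree over the points of $K$. The inclusion of $C_0$ shows that $Y$ is essential.

**Lemma 5.2.** *For every essential set $U$ there is a polynomial map $Q:\mathbb R^d\to\mathcal S$ with rational coefficients such that, for every continuous $\Phi:U\to\mathbb R^{t\times(t+1)}$, every open set $U'$ containing*
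$$\{y\in U\mid Q(y)\in\mathcal N_{1/4},\ \Phi(y)z(Q(y))=0\}$$
*is essential.*

*Proof:* Let $H:C\to U$ be as in the definition, and let $E=C\times\mathbb{RP}^t$. Since $d\ge4t-1=2\dim E+1$, we can approximate $(\xi,[z])\mapsto H(\xi)$ by an embedding $\hat H:E\to U$. Take it so close that, for $\xi\in\partial C$, the segment from $\pi H(\xi)$ to $\pi\hat H(\xi,[z])$ misses $K$.

By the Weierstrass theorem on $\hat H(E)$, there is a polynomial map $Q$ with rational coefficients such that
$$\|Q(\hat H(\xi,[z]))-zz^T\|<1/4\quad\text{on }E.$$
The leading unit eigenvector of $Q(\hat H(\xi,[z]))$ is not orthogonal to $z$. Choose its sign to make the inner product positive, and call it $\hat z(\xi,z)$. This function is continuous and odd in $z$.

Given $\Phi$ and $U'$, consider
$$\Psi:C\times S^t\to\mathbb R^t,\qquad\Psi(\xi,z)=\Phi(\hat H(\xi,[z]))\,\hat z(\xi,z).$$
This map is odd in $z$, and $\hat H$ sends its zeros into $U'$. By compactness, the same is true of the zeros of any sufficiently close map $\Psi'$. Choose $\Psi'$ smooth and odd in $z$, with $0$ a regular value of $\Psi'$ and of its restriction to the boundary. To do so, smooth $\Psi$, take the odd part, and add a small generic linear function of $z$.

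The zeros of $\Psi'$ modulo sign form a compact $(t-1)$-manifold $C'\subset E$, with $\partial C'=C'\cap\partial E$. Let $p:C'\to C$ be the projection. If $\xi$ is an interior regular value of $p$, then $0$ is a regular value of $\Psi'(\xi,\cdot)$, so $p^{-1}(\xi)$ has odd cardinality. Counting preimages of a generic point near $K$ shows that $\pi Hp$ has odd degree over $K$.

The linear homotopy from $\pi Hp$ to $\pi\hat H|_{C'}$ keeps $\partial C'$ away from $K$. Hence $\hat H|_{C'}$ shows that $U'$ is essential. $\square$

### 5.3 Counting the global constraints

*Proof of Theorem 5.1:* Let $G_1,\dots,G_m$ be a KKT description of the set $\Omega$ of Section 5.1. For a node $\nu$ and $y\in Y$, put
$$x_\nu(y)=\big(y,0,r_\nu,f(y,0,r_\nu)\big)\in\Omega.$$
Call $y$ *admissible* for $\nu$ if $o_{\nu,a}(y)\le b_a(y)$ for all $a$. This is a closed condition, and it implies admissibility for the ancestors of $\nu$.

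We will choose nodes $\nu_0=\emptyset,\nu_1,\dots,\nu_L$, each a child of the preceding one. Once $\nu_i$ is chosen, write $\delta_i=\varepsilon_{\nu_1}\cdots\varepsilon_{\nu_i}$ and $\alpha_i=\delta_1+\dots+\delta_{i-1}$, with $\delta_0=1$. Define
$$\Gamma_i=\Big\{\gamma\in\mathbb R^n\ \Big|\ \gamma_s<0,\ \ \alpha_i-\frac{\delta_{i-1}}2<\frac{\gamma_r}{|\gamma_s|}<\alpha_i+\frac{\delta_i}2\Big\},$$
$$W_i=\{x\mid\nabla G_c(x)\in\Gamma_i\text{ for at least }t+1\text{ indices }c\}.$$
These sets are open, and the cones $\Gamma_i$ are pairwise disjoint. So it suffices to prove that $W_1\cap\dots\cap W_L\neq\emptyset$.

Along with the nodes, we construct essential sets $Y=U_0\supset U_1\supset\dots\supset U_L$ such that, for all $y\in U_i$:

(i) $Q_{\nu_l}(y)\in\mathcal N_{1/4}$ for $l=1,\dots,i$;

(ii) if $y$ is admissible for $\nu_i$, then $x_{\nu_i}(y)\in W_1\cap\dots\cap W_i$.

Both conditions are vacuous for $i=0$. Suppose that they hold for $i-1$. Choose an essential set $U$ with compact closure in $U_{i-1}$, and let $Q$ be given by Lemma 5.2.

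The points of $\overline U$ that are admissible for $\nu_{i-1}$ form a compact set, which $x_{\nu_{i-1}}$ maps into $W_1\cap\dots\cap W_{i-1}$. Since $f$ is continuous, $x_{\nu_{i-1}e}\to x_{\nu_{i-1}}$ uniformly as $e\to\infty$. As $Q$ is listed infinitely often, we can choose a child $\nu_i$ with $Q_{\nu_i}=Q$ such that $x_{\nu_i}$ maps this compact set into the same intersection.

Let $U_i$ be the set of $y\in U$ such that $Q(y)\in\mathcal N_{1/4}$ and either $y$ is not admissible for $\nu_i$ or $x_{\nu_i}(y)\in W_i$. This set is open and satisfies (i) and (ii). To prove that it is essential, let $V_c=(1,c,\dots,c^{t-1})^T$ and define
$$\Phi(y)=\sum_{c=1}^m\operatorname{dist}\big(\nabla G_c(x_{\nu_i}(y)),\mathbb R^n\setminus\Gamma_i\big)\;V_c\,\nabla_wG_c(x_{\nu_i}(y))^T. \tag{7}$$
Let $y\in U$ be admissible for $\nu_i$, with $Q(y)\in\mathcal N_{1/4}$ and $\Phi(y)z=0$, where $z=z(Q(y))$. By Lemma 5.2, it suffices to show that $x_{\nu_i}(y)\in W_i$.

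For $1\le l\le i$, the function $\theta_{\nu_l}$ takes its maximum value $1$ at $y$, so its gradient vanishes there. Also, $\chi_{\nu_l}=1$ near $r_{\nu_i}$. For $l<i$ we have $r_{\nu_i}>r_{\nu_l}$, so near $(y,0,r_{\nu_i})$ the maximum defining $f_{\nu_l}$ is attained by its second entry. By (4) and (6),
$$f(y+\Delta y,w,r_{\nu_i}+\Delta r)=f(y,0,r_{\nu_i})+\alpha_i\Delta r+\delta_i\max\{|z^Tw|,\Delta r\}+O\big(\|(\Delta y,w,\Delta r)\|^2\big).$$
Near $x_{\nu_i}(y)$, the set $\Omega$ is the epigraph of $f$. Therefore $N(x_{\nu_i}(y))$ is generated by the three linearly independent vectors
$$(0,\delta_iz,\alpha_i,-1),\qquad(0,-\delta_iz,\alpha_i,-1),\qquad(0,0,\alpha_i+\delta_i,-1).$$

By Lemma 2.1, some $\nabla G_c(x_{\nu_i}(y))$ is a positive multiple of the first vector, which lies in $\Gamma_i$. So $\Phi(y)z=0$ is a nontrivial linear relation among the Vandermonde vectors $V_c$. Such a relation has at least $t+1$ nonzero coefficients. By (7), the corresponding gradients lie in $\Gamma_i$. Hence $x_{\nu_i}(y)\in W_i$, and the induction is complete.

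It remains to find a point of $U_L$ that is admissible for $\nu_L$. Let $H:C\to U_L$ show that $U_L$ is essential, and put $o=(o_{\nu_L,1},\dots,o_{\nu_L,t-1})$. By (3), $u\,o(y)\in K$ for all $u\in[0,1]$. So the homotopy $\pi H-u\,(o\circ H)$ has no zeros on $\partial C$.

Its degree at $0$ is odd, so there is $y\in U_L$ with $\pi(y)=o(y)$. Thus $b_a(y)=o_{\nu_L,a}(y)$ for $a<t$, and (3) gives $b_t(y)\ge o_{\nu_L,t}(y)$. By (ii), $x_{\nu_L}(y)\in W_1\cap\dots\cap W_L$. Therefore $m\ge L(t+1)$. $\square$

**Remark.** The proof requires multipliers only for projections onto $\Omega$. These are the regularized subproblems of [4] with zero model Hessian. Allowing $C^1$ equality constraints would not help: their gradients on $\Omega$ lie in $N(x)\cap-N(x)=\{0\}$.

## 6 Examples

### 6.1 Two local constraints

Let $n\ge6$, $t=\lfloor n/3\rfloor-1$, and $d=n-t-2\ge2t+1$. Regard $z\in S^t$ as a polynomial of degree at most $t$. The map $[z]\mapsto z^2$ embeds $\mathbb{RP}^t$ analytically as a submanifold $\Sigma\subset\mathbb R^d$. For $y$ near $\Sigma$, let $\pm z(y)$ correspond to the nearest point of $\Sigma$. For small $\varepsilon>0$, let $\Omega$ consist of the points $(y,w,s)\in\mathbb R^d\times\mathbb R^{t+1}\times\mathbb R$ with
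$$\operatorname{dist}(y,\Sigma)^2+\|w\|^2+s^2+\varepsilon|z(y)^Tw|\le\varepsilon^2.$$

Locally this is a pair of analytic constraints. On the normal space over each point of $\Sigma$, they define two balls whose boundaries meet transversally. So LICQ holds.

At $(z^2,0,\varepsilon)$ the two gradients are $(0,\pm\varepsilon z,2\varepsilon)$. By Lemma 2.1, for any KKT description the continuous odd map
$$S^t\to\mathbb R^m,\qquad z\mapsto\big(z^T\nabla_wG_c(z^2,0,\varepsilon)\big)_{c=1}^m,$$
has no zeros. The Borsuk–Ulam theorem gives $m(\Omega)\ge t+1=\lfloor n/3\rfloor$.

### 6.2 Intersections of balls

Let $n\ge3$ and $k\ge2$. Intersect $k$ unit balls whose centers are distinct points of the circle of radius $1/2$ about the origin in the $(x_1,x_2)$-plane. Slater's condition gives MFCQ. At $(0,0,\sqrt3/2,0,\dots,0)$ the normal cone has $k$ extreme rays, so $m(\Omega)=k$.

These two examples show that the order $n+k$ in Theorem 4.2(b) is optimal. The cube shows that the bound $n$ in Theorem 4.2(a) is attained. They also supply the remaining cases of the main result.

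*Proof of Theorem 2.1:* The upper bound is Theorem 4.1. If $n\le70$, the intersection of balls gives $M(n,k)\ge k\ge nk/70$. If $n>70$ and $k\le6$, Section 6.1 gives $M(n,k)\ge\lfloor n/3\rfloor\ge nk/70$. Otherwise, apply Theorem 5.1 with $t=\lfloor(n-2)/5\rfloor$ and $L=\lfloor(k-1)/6\rfloor$ to obtain
$$M(n,k)\ge L(t+1)\ge\frac k{12}\cdot\frac{n-1}5\ge\frac{nk}{70}.\qquad\square$$

### 6.3 Nonconvex polygons

The feasible sets in the experiments of [4] are polygons. Let $\Omega$ be a simple polygon, and cut each edge at its midpoint. At a convex vertex, use the two incident half-edges as two pieces, each with its affine constraint.

At a reentrant vertex, take affine coordinates $z$ in which $\Omega$ is locally the complement of the open positive quadrant. Use the union of the two half-edges as one piece, with the smooth constraint
$$\varphi(z)=e^{-1/\|z\|^2}\,(z_1+z_2-\|z\|),\qquad\varphi(0)=0.$$
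This function is positive exactly on that quadrant, and its gradient is nonzero on the half-edges away from the vertex. A minimizer at the vertex has zero objective gradient, as observed in [4].

These pieces satisfy (1) with $q=2$ and provide multipliers at every boundary point. By Lemma 3.1, and by Lemma 2.1 at a convex vertex, $m(\Omega)=2$, whatever the number of edges.

## 7 Conclusions

Constitutive constraints define the same sets as global ones, even when multipliers are required. Their advantage is economy. A method that works in one chart at a time may handle fewer constraints than any global formulation, by a factor of order $n$. Under Assumption 2, no larger factor is possible.

The extremal sets of Section 5 are built from flat functions, and Theorem 4.2 shows that analytic MFCQ charts cannot produce them. The global constraints constructed here are smooth but generally not analytic, and we have not bounded their derivatives. So the results say nothing about the conditioning of the merged formulation.

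The constant $70$ has not been optimized. The exact value of $M(n,k)$ remains open, as does the existence of an additive bound for analytic charts that satisfy only Assumption 2.
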